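# Sharp Limits for Super-Resolving Point-Sampled Video of Textured Scenes under Unknown Smooth Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep 3D convolutional networks super-resolve video without compensating for motion. We determine how much detail can be recovered when the motion is unknown, and how much depth this takes, in the following model. A grayscale scene has non-integer Hölder smoothness $\beta>1$ and is textured at every scale. It moves by an unknown non-rigid flow of space-time smoothness $\gamma>\beta$, the camera pans at a random velocity, and the video is point-sampled with spacing $h$ in space and time. For a window of radius $D$, the minimax error attainable for most pans is of order
$$h^{\beta}D^{-\beta/2}+h^{H},\qquad H=\frac{3}{2/\beta+1/\gamma}.$$
The worst case is taken over scenes, flows and tiny perturbations of the flow. With known motion the second term disappears. A whole clip therefore improves polynomially on the interpolation error $h^\beta$, but falls polynomially short of the known-motion error $h^{3\beta/2}$. A fast spatio-temporal residual network with $D+4$ blocks, polynomially many channels and constructed weights attains the optimum without warping any frame. We also find the minimax rate under Gaussian noise.

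## 1. Introduction

Video super-resolution (SR) seeks the detail that lies between the pixels of a low-resolution clip. From one frame, that detail can only be interpolated. A clip may actually contain it, because motion carries each scene point past many sub-pixel positions. The difficulty is circular. Placing the samples requires the motion to a fraction of a pixel, and the motion has to be read from the same aliased samples.

Li et al. [11] proposed to leave this problem to a deep stack of factorized 3D convolutions, the fast spatio-temporal residual network (FSTRN). Their design rests on two beliefs: that 3D convolutions can replace motion compensation, and that lack of depth is what holds them back. Their analysis concerns the gap between training and test risk, so it does not say how small either risk can be.

Three questions remain. How much does a clip reveal when its motion is unknown? Can a network without motion compensation extract all of it? How deep must that network be? The classical limits of multi-frame SR do not answer them, since they assume known motion, or a finite-dimensional image moved by rigid shifts.

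We answer these questions for textured scenes of non-integer smoothness $\beta>1$, non-rigid flows of smoothness $\gamma>\beta$, a random pan, and point samples with spacing $h$. Section 3 gives the exact model. There are three main contributions.

- We determine, up to constants, the minimax probability of missing a given accuracy below the interpolation error, for every window size. For a whole clip the typical error is $h^H$, where $H$ is the harmonic mean of $\beta,\beta,\gamma$.
- We construct one FSTRN of polynomial width that attains this bound at all such accuracies. The optimal error falls like $D^{-\beta/2}$ with the depth $D$, and stops falling at $D\asymp h^{-2(\gamma-\beta)/(\beta+2\gamma)}$.
- We find the minimax rate for recovering most of a clip under Gaussian noise. We also show that the gain over interpolation is lost if the estimator is linear or the texture assumption is dropped.

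The main tool is a certificate. If the samples look static along a *guessed* motion, then the value predicted from that guess is accurate, whether or not the guess is the true motion.

## 2. Related work

### 2.1. Limits of multi-frame SR

Papoulis's sampling theorem [13] recovers a band-limited signal from undersampled copies with known shifts. Baker and Kanade [2] and Lin and Shum [12] studied the loss of conditioning caused by blur. Recent work treats known translations at several pixel sizes [5] and frequency bands erased by the degradation [20].

For unknown translations, Robinson and Milanfar [14] and Aguerrebere et al. [1] derived Cramér–Rao-type bounds, and Vandewalle et al. [19] proved generic uniqueness for finite expansions. Bendory et al. [3] studied unknown cyclic shifts of a discrete signal in heavy noise. They note that its interleaved sub-signals can be permuted without changing the likelihood. Our lower bound uses a continuous version of this symmetry, which is also related to the periodic bias of sub-pixel registration [4]. Temporal smoothness usually forbids the symmetry, and our task is to find exactly how often it survives. We know of no earlier matching bounds for aliased video with unknown non-rigid motion.

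### 2.2. Video SR without motion compensation

Takeda et al. [17] fit local space-time polynomials steered along the motion. Their method is the closest ancestor of our filters. Jo et al. [7] predict dynamic filters, Li et al. [11] use factorized 3D residual blocks, and Shi et al. [16] report that transformers can exploit unaligned frames. The evidence for the accuracy of these methods is experimental.

We borrow several ideas from other fields. Our texture condition is a directional form of the self-similarity assumption used for confidence bands [6]. Selecting among estimates by their error bars is in the spirit of Lepski's method [10]. Our variance computation follows metric Diophantine approximation [15]. Estimation of composite functions without aliasing is studied in [8].

## 3. Video model and network

### 3.1. Video model

For $s>1$, let $\underline s$ be the largest integer smaller than $s$. Let $\|g\|_s$ be the maximum of the sup norms of the partial derivatives of $g$ of orders $1,\dots,\underline s$ and the $(s-\underline s)$-Hölder seminorms of those of order $\underline s$. Fix $1<\beta<\gamma$ with $\beta\notin\mathbb N$, and put $q=\underline\beta\,\underline\gamma$.

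**Scenes.** The class $\mathcal F$ consists of all $f:\mathbb R^2\to\mathbb R$ with $|f(0)|\le1$ and $\|f\|_\beta\le1$ that are *textured*, meaning that
$$\sup_B|\partial_\omega f-P|\ge c_0\,\ell^{\beta-1}\tag{3.1}$$
for every disc $B$ of radius $\ell\le1$, unit vector $\omega$ and polynomial $P$ of degree at most $q$. Thus $f$ is no smoother than $\beta$ at any place or in any direction. We fix $c_0>0$ small in terms of $\beta$ and $\gamma$. Lemma 4 gives examples.

**Flows.** Fix $A\ge2$. The class $\Phi$ consists of all $\phi:\mathbb R^2\times[-1,1]\to\mathbb R^2$ such that $|\phi(0,0)|\le A$, $\|\phi\|_\gamma\le A$, and each $\phi_t=\phi(\cdot,t)$ is a bijection with $A$-Lipschitz inverse. A flow and a pan velocity $v\in[0,1]^2$ define a *motion* $\phi^v(x,t)=\phi(x+vt,t)$.

**Samples.** The video and its low-resolution samples are
$$u(x,t)=f(\phi^v(x,t)),\qquad Y_{p,j}=u(hp,hj),\quad p\in\mathbb Z^2,\ j\in\mathbb Z,\ |j|\le1/h.$$
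An *estimator of radius $D$* is any function of the samples with $|p|_\infty,|j|\le D$. It is given none of $f$, $\phi$ and $v$. As in [11], we reconstruct the center frame. The target is $u(x_0,0)$ with $x_0=(h/2,0)$, a point needed at every even upscaling factor.

Constants $c,C$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on $\beta,\gamma,A,c_0$. Throughout, $h$ is sufficiently small in terms of these parameters.

### 3.2. Error criterion

A motionless clip holds only one frame of information, so some diversity of motion must be assumed. We let the flow be arbitrary and take $v$ uniform on $[0,1]^2$. For a nominal flow $\phi_*\in\Phi$, define
$$\mathcal U(\phi_*,v,\varepsilon)=\{f\circ\phi^v:\ f\in\mathcal F,\ \phi\in\Phi,\ \sup|\phi-\phi_*|\le\varepsilon\log(1/\varepsilon)\}.$$
The failure probability of an estimator at accuracy $\varepsilon$ is
$$\mathcal P(\hat u,\varepsilon)=\sup_{\phi_*\in\Phi}\ \Pr_v\big[\,|\hat u-u(x_0,0)|>\varepsilon\text{ for some }u\in\mathcal U(\phi_*,v,\varepsilon)\big].$$
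After the pan is drawn, an adversary chooses the scene and may perturb the flow by slightly more than the target accuracy. The perturbation is far too small to cancel the pan. It prevents an estimator from relying on, say, a perfectly straight trajectory. Probabilities and expectations over $v$ are outer ones where necessary.

### 3.3. Network structure

An FSTRN [11] starts with a 3D convolution that produces features $F_0$. It then applies fast spatio-temporal residual blocks (FRBs),
$$F_d=F_{d-1}+W_{d,t}*W_{d,s}*\mathrm{PReLU}(F_{d-1})+\text{bias},$$
with $1\times3\times3$ spatial filters $W_{d,s}$ and $3\times1\times1$ temporal filters $W_{d,t}$. Each PReLU has its own slope. The last features are added to $F_0$, passed through a PReLU and upsampled by linear layers. Finally, the cross-space residual adds a bilinear interpolation of the input. An FSTRN with $D$ blocks is an estimator of radius $D+O(1)$.

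## 4. Theoretical analysis

Define
$$N_\varepsilon=\min\{D,\ \varepsilon^{1/\gamma}/h\},\qquad \Pi_\varepsilon=\frac{h^2\varepsilon^{-2/\beta}}{N_\varepsilon},\qquad H=\frac{3}{2/\beta+1/\gamma}.$$
Accuracy $\varepsilon$ requires samples at spacing $\varepsilon^{1/\beta}$, so the numerator of $\Pi_\varepsilon$ counts the sub-pixel positions to be filled. The denominator counts the available frames over which the motion is a polynomial up to error $\varepsilon$.

**Theorem 1 (Resolution limit).** *In the model of Section 3, let $\beta\le D\le1/h$ and $0<\varepsilon\le ch^\beta$. Then*
$$\frac{c\,\Pi_\varepsilon}{1+c\,\Pi_\varepsilon}\ \le\ \inf_{\hat u}\mathcal P(\hat u,\varepsilon)\ \le\ C\,\Pi_\varepsilon,$$
*where the infimum is over all estimators of radius $D$. If the estimator is also given the motion $\phi^v$, the same bounds hold with $N_\varepsilon$ replaced by $D$.*

Fix a failure level in $(0,1)$ and solve $\Pi_\varepsilon\asymp1$. With constants that now also depend on this level, the best accuracy is as follows.

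| Motion | Radius $D$ | Whole clip |
|---|---|---|
| unknown | $h^\beta D^{-\beta/2}+h^H$ | $h^H$ |
| known | $h^\beta D^{-\beta/2}$ | $h^{3\beta/2}$ |

For bounded $D$, the upper bound in the table is polynomial interpolation of the center frame. Note that $\beta<H<3\beta/2$. Unknown motion therefore costs a power of $h$ for every finite $\gamma$, even without noise. The two terms in the first row balance at
$$D_*=h^{-2(\gamma-\beta)/(\beta+2\gamma)}.$$

**Theorem 2 (Optimality of FSTRN).** *In the same model, for every integer $D$ with $\beta\le D\le1/h$ there is an FSTRN with $D+4$ blocks and at most $h^{-C}$ channels whose output $\hat u$ at $x_0$ has radius $D$ and satisfies*
$$\mathcal P(\hat u,\varepsilon)\le C\,\Pi_\varepsilon\qquad\text{for all }0<\varepsilon\le h^\beta.$$
*The bound persists if each sample is perturbed arbitrarily by at most $c\varepsilon$.*

Under this criterion, explicit motion compensation can improve on FSTRN only by a constant factor. Depth of order $D_*$ is necessary and sufficient for an FSTRN to reach accuracy of order $h^H$.

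Now suppose that all samples in $[-1,1]^3$ are observed with independent $N(0,\sigma^2)$ errors, where $\sigma\in[0,1]$ is known. Let $\mathcal L_\varepsilon(\hat u,u)$ be the expected volume of the part of $\Omega=[-\frac12,\frac12]^3$ where $|\hat u-u|>\varepsilon$. Put
$$\varepsilon_\sigma=h^H+(\sigma^2h^3)^{\beta/(2\beta+2)}+(\sigma^2h^3)^{\gamma/(2\gamma+3)}.$$

**Theorem 3 (Gaussian noise).** *There is an estimator such that, for all $\phi_*\in\Phi$ and $\varepsilon_\sigma\le\varepsilon\le c$,*
$$\mathbb E_v\sup_{u\in\mathcal U(\phi_*,v,\varepsilon)}\mathcal L_\varepsilon(\hat u,u)\le C(\varepsilon_\sigma/\varepsilon)^2+C(\varepsilon_\sigma/\varepsilon)^{3/H}.$$
*Conversely, for $\phi_*(y,t)=y$ and $\varepsilon=c\varepsilon_\sigma$, the supremum is at least $c$ for every $v$ and every estimator.*

So $\varepsilon_\sigma$ is the minimax accuracy for recovering all but a small fixed fraction of the clip. Its three terms come from aliasing, from estimating the scene, and from estimating the motion. The estimator is a least-squares fit, and we do not claim that it is efficient. All proofs are in the appendix.

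## 5. Ablation investigations

We remove two ingredients in turn. In each case the accuracy falls back to that of interpolation.

**Proposition 4.** *Let $\varepsilon=ch^\beta$ with $c$ small, and let $D$ be arbitrary.*

1. *Every affine function $\hat u$ of the samples has $\mathcal P(\hat u,\varepsilon)\ge1/2$.*
2. *If (3.1) is dropped from the definition of $\mathcal F$, every estimator has $\mathcal P(\hat u,\varepsilon)\ge1/3$.*

For $\beta<2$, bilinear interpolation already has error $O(h^\beta)$. By the first statement, no fixed linear 3D filter then improves on the cross-space residual by more than a constant factor, at failure levels below $1/2$. The further gain is due to the nonlinear blocks. The second statement is the familiar wagon-wheel illusion.

## 6. Conclusion

For point-sampled textured scenes in smooth motion, we have found the minimax accuracy of video SR and the depth needed to attain it. The results confirm both design beliefs of [11] in this model, up to a depth beyond which no estimator gains more than a constant factor.

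The model excludes occlusion, sharp edges and sensor blur, including the Gaussian blur used in the experiments of [11]. The lower bounds are worst-case statements, and typical scenes may be easier. Our weights are constructed rather than trained, and the exponent in the width bound is large.

## References

[1] C. Aguerrebere, M. Delbracio, A. Bartesaghi, G. Sapiro. Fundamental limits in multi-image alignment. *IEEE Trans. Signal Process.*, 2016.

[2] S. Baker, T. Kanade. Limits on super-resolution and how to break them. *IEEE TPAMI*, 2002.

[3] T. Bendory, A. Jaffe, W. Leeb, N. Sharon, A. Singer. Super-resolution multi-reference alignment. arXiv:2006.15354.

[4] C. Clement, M. Bierbaum, J. Sethna. Image registration and super resolution from first principles. arXiv:1809.05583.

[5] D. Fu, G. Litterio, P. Felzenszwalb, R. Zia. Multiscale super resolution without image priors. arXiv:2604.21810.

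[6] E. Giné, R. Nickl. Confidence bands in density estimation. *Ann. Statist.*, 2010.

[7] Y. Jo, S. W. Oh, J. Kang, S. J. Kim. Deep video super-resolution network using dynamic upsampling filters without explicit motion compensation. *CVPR*, 2018.

[8] A. Juditsky, O. Lepski, A. Tsybakov. Nonparametric estimation of composite functions. *Ann. Statist.*, 2009.

[9] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

[10] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[11] S. Li, F. He, B. Du, L. Zhang, Y. Xu, D. Tao. Fast spatio-temporal residual network for video super-resolution. *CVPR*, 2019. arXiv:1904.02870.

[12] Z. Lin, H.-Y. Shum. Fundamental limits of reconstruction-based superresolution algorithms under local translation. *IEEE TPAMI*, 2004.

[13] A. Papoulis. Generalized sampling expansion. *IEEE Trans. Circuits Syst.*, 1977.

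[14] D. Robinson, P. Milanfar. Statistical performance analysis of super-resolution. *IEEE Trans. Image Process.*, 2006.

[15] W. M. Schmidt. A metrical theorem in Diophantine approximation. *Canad. J. Math.*, 1960.

[16] S. Shi et al. Rethinking alignment in video super-resolution transformers. *NeurIPS*, 2022.

[17] H. Takeda, P. Milanfar, M. Protter, M. Elad. Super-resolution without explicit subpixel motion estimation. *IEEE Trans. Image Process.*, 2009.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] P. Vandewalle, L. Sbaiz, J. Vandewalle, M. Vetterli. Super-resolution from unregistered and totally aliased signals using subspace methods. *IEEE Trans. Signal Process.*, 2007.

[20] Stably wrong: temporal filtering stabilises hallucination in generative video super-resolution. arXiv:2612.08166.

## Appendix A. Proof

### A.1. Preliminary

We use three standard facts. Discs are closed, and $\mu=\min\{\beta-1,1\}$.

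**Taylor's theorem.** Let $\|g\|_s\le C$. Write $g=T+R$, where $T$ is the Taylor polynomial of degree $\underline s$ at some point. Within distance $r$ of that point, $|R|\le Cr^s$ and $|\nabla R|\le Cr^{s-1}$. For $s=\beta$ we also have there
$$|\nabla R(x)-\nabla R(y)|\le Cr^{\beta-1}(|x-y|/r)^\mu.\tag{A.1}$$

**Composition.** A *relative motion* is a map $\chi_t=\psi'_t\circ\psi_t^{-1}$, where $\psi$ and $\psi'$ are motions. The chain rule and the inverse function theorem give a constant $A_1\ge1$ with the following property. If $\chi$ is a motion or a relative motion, then each $\chi_t$ is $A_1$-bi-Lipschitz, and
$$|\partial_t\chi|\le A_1,\qquad\|\chi\|_\gamma\le A_1,\qquad\|\chi_t\circ\chi_{t'}^{-1}-\mathrm{id}\|_\gamma\le A_1.$$

**Markov's inequality for polynomials.** On a disc or cube of radius $r$, a polynomial of degree at most $q$ satisfies $|\nabla P|\le Cr^{-1}\sup|P|$. After rescaling the axes, this gives an integer $m=m(q)$ with the following property. If a box $Q\subset\mathbb R^3$ is cut into $m\times m\times m$ congruent cells and $S\subset Q$ meets every cell, then
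$$\sup_Q|P|\le2\sup_S|P|\qquad(\deg P\le q).\tag{A.2}$$

### A.2. A certificate for guessed motions

We first show that a smooth displacement of a textured scene cannot go unnoticed. This overcomes the aperture problem.

**Lemma 1.** *For every $A_2\ge A_1$ there are $\kappa\in(0,1)$ and $C$ with the following property. Let $g\in\mathcal F$, let $B$ be a disc of radius $\ell\le1$, and let $w:\mathbb R^2\to\mathbb R^2$ satisfy $\|w\|_\gamma\le A_1$ and $d:=\sup_B|w|\le\kappa\ell$. Suppose that every disc of radius $\kappa\ell$ inside $B$ contains a point $\zeta$ with*
$$|g(\zeta+w(\zeta))-g(\zeta)|\le A_2(\delta+d^\beta).$$
*Then $d\le C\ell^{1-\beta}(\delta+\ell^\gamma)$.*

*Proof.* Put $\kappa=\lambda^2$ and $r=\lambda\ell$, so that $d\le\lambda r$. We choose $\lambda\le1/2$ at the end, and until then constants do not depend on it.

Let $P$ be the Taylor polynomial of $w$ at the center of $B$, so that $|w-P|\le C_1\ell^\gamma$ on $B$. If $d<2C_1\ell^\gamma$ we are done. Otherwise let $\omega$ be the value of $P$ at a point of $B$ where $|P|$ is largest. Then $d/2\le|\omega|\le2d$. Choose a disc $B'\subset B$ of radius $r$ containing that point. Markov's inequality gives $|P-\omega|\le C\lambda d$ on $B'$.

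Expand $g=T+R$ at the center of $B'$. The function $U(\zeta)=T(\zeta+P(\zeta))-T(\zeta)$ is a polynomial of degree at most $q$. Set $G=U+\omega\cdot\nabla R$. Since $g$ is Lipschitz and $|P|\le2\lambda r$, (A.1) gives
$$g(\zeta+w(\zeta))-g(\zeta)=G(\zeta)+O(\ell^\gamma+\lambda^\mu r^{\beta-1}d)\qquad(\zeta\in B').$$

Let $S=\sup_{B'}|G|$, so that $\sup_{B'}|U|\le S+Cr^{\beta-1}d$. Every point of $B'$ lies within $2\lambda r$ of a point of $B'$ where the hypothesis holds. Over that distance $U$ changes by at most $C\lambda(S+r^{\beta-1}d)$, and $\omega\cdot\nabla R$ changes by at most $C\lambda^\mu r^{\beta-1}d$. Also $d^\beta\le\lambda^\mu r^{\beta-1}d$. Hence
$$S\le C(\delta+\ell^\gamma)+C\lambda^\mu r^{\beta-1}d+C\lambda S.$$

On the other hand, $G$ differs from $\omega\cdot\nabla g$ by a polynomial of degree at most $q$. So (3.1) gives $S\ge c_0r^{\beta-1}d/2$. For small $\lambda$, the last two terms above therefore total at most $S/2$. It follows that $r^{\beta-1}d\le C(\delta+\ell^\gamma)$. ∎

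For $0<\rho\le\theta$, the *pattern* centered at $(z_0,t_0)$ consists of the tubes
$$Q_i=(z_i+[-\rho,\rho]^2)\times[t_0-\theta,t_0+\theta],\qquad z_i=z_0+\theta i,\quad i\in\mathbb Z^2,\ |i|\le M.$$
Each tube is cut into $m^3$ cells as in (A.2). The constant $M$ is fixed by the next lemma, so a pattern has a bounded number of cells.

**Lemma 2 (Certificate).** *There are constants $M,\theta_0,C$ with the following property. Let $g\in\mathcal F$, let $\chi$ be a relative motion, and let $\rho\le\theta\le\theta_0$ and $|t_0|\le1/2$. Let $p_i(z)$ be polynomials of degree at most $\underline\beta$ that do not depend on time. Suppose that every cell of every $Q_i$ contains a point $(z,t)$ with $|g(\chi(z,t))-p_i(z)|\le\delta$. Then*
$$|g(\chi(z_0,t_0))-p_0(z_0)|\le C(\delta+\rho^\beta+\theta^\gamma).$$

*Proof.* Put $E=\delta+\rho^\beta+\theta^\gamma$ and $d_i=\max_{|t-t_0|\le\theta}|\chi_t(z_i)-\chi_{t_0}(z_i)|$.

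Let $T$ be the Taylor polynomial of $g$ at $\chi_{t_0}(z_i)$, and $P$ that of $\chi$ at $(z_i,t_0)$. On $Q_i$, the map $\chi$ stays within $C\rho+d_i$ of $\chi_{t_0}(z_i)$ and within $C\theta^\gamma$ of $P$. Thus
$$g\circ\chi=T\circ P+O(\rho^\beta+d_i^\beta+\theta^\gamma)\quad\text{on }Q_i.$$
The polynomial $T\circ P-p_i$ has degree at most $q$. Applying (A.2) to it yields
$$\sup_{Q_i}|g\circ\chi-p_i|\le C_2(E+d_i^\beta),\tag{A.3}$$
with $C_2$ independent of $M$. Because $p_i$ does not depend on time,
$$|g(\chi_t(z_i))-g(\chi_{t_0}(z_i))|\le2C_2(E+d_i^\beta)\qquad(|t-t_0|\le\theta).\tag{A.4}$$

Take $\kappa$ from Lemma 1 with $A_2=\max\{A_1,2C_2\}$, and set
$$\ell=A_1\theta/\kappa,\qquad M=2A_1^2/\kappa,\qquad\theta_0=\kappa/(2A_1).$$
Let $B$ be the disc of radius $\ell$ about $\chi_{t_0}(z_0)$, and let $w_t=\chi_t\circ\chi_{t_0}^{-1}-\mathrm{id}$. Choose $t$ with $|t-t_0|\le\theta$ to maximize $d=\sup_B|w_t|$. Then $d\le A_1\theta=\kappa\ell$.

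Consider a disc of radius $\kappa\ell$ inside $B$. The preimage of its center under $\chi_{t_0}$ is within $A_1\ell$ of $z_0$, and hence within $\theta$ of some $z_i$ with $|i|\le M$. So the disc contains $\chi_{t_0}(z_i)$, and consequently $d_i\le d$. By (A.4), Lemma 1 applies to $w_t$ and gives $d\le C\theta^{1-\beta}E$. Therefore
$$d_0^\beta\le d\,(A_1\theta)^{\beta-1}\le CE.$$
Now use (A.3) with $i=0$. ∎

### A.3. A random pan fills the cells

For a motion $\psi$, call $(\psi(hp,hj),hj)$ the *$\psi$-position* of the sample $(p,j)$.

**Lemma 3.** *Fix $\phi_*\in\Phi$. Let $Q$ be the product of a square of side $s$ and an interval in $[-1,1]$ of length $Lh$, where $L\ge4$. Put $n=s^2L/h^2$. With probability at least $1-C/n$ over $v$, at least $cn$ samples have their $\phi_*^v$-position in $Q$.*

*Proof.* Let $J$ be the set of nonzero integers $j$ with $hj$ in the interval, so $|J|\asymp L$. For $j\in J$, the preimage of the square under $\phi_*(\cdot,hj)$ contains a disc of radius $h\varrho$, where $\varrho=cs/h$. Write its center as $hy_j$. Fix a smooth nonzero function $0\le b\le1$ supported in the unit disc. The number of samples is at least
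$$X=\sum_{j\in J}X_j,\qquad X_j=\sum_{p\in\mathbb Z^2}b\Big(\frac{p+jv-y_j}{\varrho}\Big).$$
By Poisson summation, $X_j=\sum_{k\in\mathbb Z^2}a_{j,k}e^{2\pi\mathrm i\,jk\cdot v}$, with $a_{j,0}\asymp\varrho^2$ and $|a_{j,k}|\le C\varrho^2(1+\varrho|k|)^{-3}$. In particular $\mathbb EX\asymp n$.

Let $|j'|\le|j|$ and $g=\gcd(j,j')$. The solutions of $jk=j'k'$ are $k=(j'/g)l$ and $k'=(j/g)l$ with $l\in\mathbb Z^2$. Hence
$$|\mathrm{Cov}(X_j,X_{j'})|\le C\varrho^4\sum_{l\ne0}\big(1+\varrho|j/g||l|\big)^{-3}\le C\varrho^2g^2/j^2.$$
The pairs with $j=j'$ contribute $O(\varrho^2L)$ to the variance. For the other pairs, $g\le|j-j'|\le L$. Given $g$, the quotient $j/g$ takes at most $2L/g$ nonzero integer values, and each allows at most $2|j/g|$ choices of $j'$. These pairs therefore contribute at most
$$C\varrho^2\sum_{g\le L}\big(1+\log(2L/g)\big)\le C\varrho^2L.$$
Thus $\mathrm{Var}\,X\le Cn$, and Chebyshev's inequality finishes the proof. ∎

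Shrink each cell of a pattern to half its spatial side, keeping its center. Call the pattern *filled* if every shrunken cell contains the $\phi_*^v$-positions of at least $c\rho^2\theta/h^3$ samples, and so of at least one. For a fixed center and $\theta\ge2mh$, Lemma 3 and a union bound give
$$\Pr_v[\text{the pattern is not filled}]\le\frac{Ch^3}{\rho^2\theta}.\tag{A.5}$$
These positions remain in the full cells if they move spatially by at most $\rho/(2m)$ relative to the pattern.

### A.4. Proof of Theorem 2 and the upper bounds in Theorem 1

**The filter bank.** Fix $C_3\ge2$ so that the following holds for every motion $\psi$ and all $\theta\ge\max\{h,\rho\}$. Every sample whose $\psi$-position lies in the pattern centered at $(\psi(x_0,0),0)$ is located in
$$\mathcal C=\{|x|_\infty\le C_3\theta,\ |t|\le\theta\}.$$
Such a constant exists by the Lipschitz bounds of Section A.1.

Consider the scales $a\in\{h^\beta,h^\beta/2,h^\beta/4,\dots\}$, with
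$$\rho=a^{1/\beta},\qquad\theta=\min\{a^{1/\gamma},Dh/C_3\}.$$
Retain those with $a\ge h^{2\beta}$ and $\theta\ge2mh$. For these, $\rho\le\theta\le\theta_0$, and $\mathcal C$ lies in the window of radius $D$.

At each retained scale, classify motions by rounding their Taylor coefficients at the origin to multiples of $a$. Choose one *candidate* motion from each nonempty class. There are at most $h^{-C}$ candidates in all. Since $\theta^\gamma\le a$, every motion is within $Ca$ on $\mathcal C$ of a candidate of scale $a$.

Keep a candidate $\psi$ if each cell of the pattern centered at $(z_0,0)$, where $z_0=\psi(x_0,0)$, contains the $\psi$-position of a sample. Select one such sample per cell. These choices do not depend on the data.

In each tube, fit a polynomial $p_i(z)$ of degree at most $\underline\beta$ to the selected values by least squares. Let $L_\psi=p_0(z_0)$, and let $\mathrm{Res}_\psi$ be the sum of the absolute residuals over all tubes. Both $L_\psi$ and the individual residuals are linear in the data.

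Suppose the samples are perturbed by at most $\sigma$. Apply Lemma 2 with $g=f$ and $\chi_t=\phi^v_t\circ\psi_t^{-1}$. For *every* kept candidate, it gives
$$|L_\psi-u(x_0,0)|\le C_4(\mathrm{Res}_\psi+a+\sigma).\tag{A.6}$$
Define
$$\tilde u=\max_\psi\big\{L_\psi-C_4(\mathrm{Res}_\psi+a)\big\},$$
where the maximum runs over the kept candidates of all scales. If there are none, set $\tilde u=0$. By (A.6), every kept candidate satisfies
$$|\tilde u-u(x_0,0)|\le2C_4(\mathrm{Res}_\psi+a+\sigma).\tag{A.7}$$

**Accuracy.** Given $\varepsilon\le h^\beta$, choose a scale $a\in[c\varepsilon/2,c\varepsilon]$ with $c$ small. If this scale was not retained, then $\Pi_\varepsilon$ is bounded below and there is nothing to prove. Otherwise, by (A.5), the pattern centered at $(\phi_*(x_0,0),0)$ is filled except with probability $C\Pi_\varepsilon$.

Assume that it is filled, and let $u=f\circ\phi^v\in\mathcal U(\phi_*,v,\varepsilon)$. Take a candidate $\psi$ within $Ca$ of $\phi^v$ on $\mathcal C$. There it differs from $\phi_*^v$ by at most $Ca+\varepsilon\log(1/\varepsilon)$. This is below $\rho/(4m)$, because $\beta>1$ and $h$ is small. The sample positions and the center of the pattern each move by at most this amount, so $\psi$ is kept.

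A selected sample with $\psi$-position $(z,t)$ has value $f(z)+O(a+\sigma)$. On each tube, $f$ is within $C\rho^\beta=Ca$ of its Taylor polynomial. Least squares fits at least as well as that polynomial, so $\mathrm{Res}_\psi\le C(a+\sigma)$. For $\sigma\le c\varepsilon$, (A.7) now gives $|\tilde u-u(x_0,0)|\le\varepsilon/2$.

**Realization by an FSTRN.** Let $I$ be the bilinear interpolant at $x_0$. Put
$$s_\psi=L_\psi-I-C_4(\mathrm{Res}_\psi+a),\qquad s=\max_\psi s_\psi=\tilde u-I.$$
On the event above, $|s|\le\varepsilon+Ch<1$. One hidden ReLU layer computes every $s_\psi$, using $|x|=x_++(-x)_+$ and $x=x_+-(-x)_+$.

Let $\tau=h^{2\beta}$ and $t_n=-1+n\tau$ for $0\le n\le2/\tau$. Two further hidden layers compute
$$S_n=\tau^{-1}\sum_\psi(s_\psi-t_n)_+,\qquad\hat s=-1+\tau\sum_n\big[(S_n)_+-(S_n-1)_+\big].$$
The bracket always lies in $[0,1]$. It equals $1$ if $t_n\le s-\tau$ and $0$ if $t_n\ge s$. So $|\hat s-s|\le\tau\le a$, and $\hat u=I+\hat s$ has error at most $\varepsilon$.

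It remains to place this computation in FRBs. The first convolution copies the input into one channel and sets the others to zero. With PReLU slope $1$, an FRB can write into fresh channels any shifts of existing channels by vectors in $\{-1,0,1\}^3$. Each shift uses its own intermediate channel. After $D$ blocks, the whole window is stored in the channels of one voxel.

One more block with slope $1$ writes the first pre-activations. Three blocks with slope $0$ then write the second pre-activations, the third pre-activations, and $\hat s$. The final PReLU has slope $1$, the upsampling layers send the channel holding $\hat s$ to $x_0$, and the cross-space residual adds $I$. This takes $D+4$ blocks and at most $h^{-C}$ channels. It proves Theorem 2 and the first upper bound of Theorem 1.

**Known motion.** Take $\psi=\phi^v$, $\rho=(c\varepsilon)^{1/\beta}$ and $\theta=Dh/C_3$. If $\theta<2mh$ the claim is trivial. Otherwise the pattern is filled except with probability $Ch^2\varepsilon^{-2/\beta}/D$. In that case every cell of the central tube contains the $\psi$-position $(z,t)$ of a sample, whose value is exactly $f(z)$. By Taylor's theorem and (A.2), the least-squares fit has error at most $C\rho^\beta\le\varepsilon$. ∎

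### A.5. The lower bounds in Theorem 1

**Lemma 4.** *If $c_0$ is small enough, there are $f_0\in\mathcal F$ and $c_1,\tau_0>0$ such that $\partial_1f_0\ge c_1/2$ everywhere and the following holds. If $\sup|\xi|\le\tau_0$ and $\|\xi\|_\beta\le\tau_0$, then $f_0+\xi\in\mathcal F$ for scalar $\xi$, and $f_0\circ(\mathrm{id}+\xi)\in\mathcal F$ for $\mathbb R^2$-valued $\xi$.*

*Proof.* For a large even integer $\Lambda$, take the Weierstrass function $\mathcal W(x)=\sum_{n\ge0}\Lambda^{-n\beta}\cos(\Lambda^nx)$. It has $\|\mathcal W\|_\beta<\infty$ because $\beta\notin\mathbb N$.

Apply to $\mathcal W'$ the finite difference of order $q+1$ and step $\pi\Lambda^{-n}$, at a point where $|\sin\Lambda^nx|=1$. This difference annihilates polynomials of degree at most $q$ and all terms of index above $n$. Term $n$ contributes $2^{q+1}\Lambda^{n(1-\beta)}$ in absolute value. The earlier terms contribute at most
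$$\pi^{q+1}\Lambda^{n(1-\beta)}\sum_{i\ge1}\Lambda^{-i(q+2-\beta)},$$
which is less than half as much when $\Lambda$ is large. Take the least $n$ with $(q+2)\pi\Lambda^{-n}\le\ell$. We find that on every interval of length $\ell\le1$, the function $\mathcal W'$ is at distance at least $c\ell^{\beta-1}$ from polynomials of degree at most $q$.

Set $f_0(z)=c_1\big(z_1+c_2\mathcal W(z_1)+c_2\mathcal W(z_2)\big)$, with $c_2\sup|\mathcal W'|\le1/2$. For small $c_1$ and $\tau_0$, all functions in the statement satisfy the size bounds defining $\mathcal F$. To check (3.1), restrict to a line parallel to an axis for which $|\omega_i|\ge1/\sqrt2$. This shows that $f_0$ satisfies (3.1) with a positive constant, which we may assume is at least $2c_0$.

Fix a disc with center $y$ and radius $\ell\le1$. Adding $\xi$ changes the gradient there by a polynomial plus $O(\tau_0\ell^{\beta-1})$.

For the composition, expand $f_0=T+R$ at $y+\xi(y)$, and let $P$ be the Taylor polynomial of $\xi$ at $y$. On the disc, Taylor's theorem and (A.1) give
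$$\nabla[T(z+\xi(z))]=\nabla[T(z+P(z))]+O(\tau_0\ell^{\beta-1}),$$
$$\nabla[R(z+\xi(z))]=(\nabla R)(z+\xi(y))+O(\tau_0^\mu\ell^{\beta-1}).$$
So the new gradient is a translate of $\nabla f_0$, plus a polynomial of degree at most $\underline\beta^2\le q$, plus $O(\tau_0^\mu\ell^{\beta-1})$. In both cases (3.1) survives when $\tau_0$ is small. ∎

We now hide a distortion of the scene behind a small wobble of the camera. Let $\phi_*(y,t)=y$ and $u_0(x,t)=f_0(x+vt)$. Fix a smooth $1$-periodic function $0\le b\le1$ with $b=0$ on $[-\frac14,\frac14]$ and $b=1$ on $[\frac13,\frac23]$. For a small amplitude $a$ and a small constant $c_3$, put
$$K=c_3ha^{-1/\beta},\qquad\delta_0=c_3ha^{-1/\gamma}.$$
Let $k\in\mathbb Z^2$ satisfy $0<|k|_\infty\le K$, and let $\nu\in[-\frac12,\frac12]$ be congruent to $k\cdot v$ modulo $1$. With $e_1=(1,0)$, define
$$\Gamma(z)=z+a\,b(k\cdot z/h)\,e_1.$$

The map $\Gamma$ acts on the phase $s=k\cdot z/h$ by $s\mapsto s+\alpha b(s)$, where $\alpha=ak_1/h$ satisfies $|\alpha|\le c_3$. Hence
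$$\Gamma^{-1}(z)=z-a\,\tilde b(k\cdot z/h)\,e_1,\qquad\tilde b=b\circ(\mathrm{id}+\alpha b)^{-1}.$$
The function $\tilde b$ is $1$-periodic, and its derivatives are bounded independently of $\alpha$. It equals $0$ on $[-\frac14,\frac14]$ and $1$ on $[0.4,0.6]$. Since $\|\Gamma^{-1}-\mathrm{id}\|_\beta\le Ca(K/h)^\beta=Cc_3^\beta$, Lemma 4 shows that $f_1=f_0\circ\Gamma^{-1}$ belongs to $\mathcal F$.

*Case 1: $|\nu|\le\delta_0$.* The flow $\phi(y,t)=y+a\,b(\nu t/h)e_1$ belongs to $\Phi$, because $a(|\nu|/h)^\gamma\le c_3^\gamma$. It is within $a$ of $\phi_*$. Let $u_1=f_1\circ\phi^v$. At a sample, the point $y=h(p+jv)$ has phase $k\cdot y/h\equiv\nu j\pmod1$. Thus $\phi(y,hj)=\Gamma(y)$, and $u_1$ and $u_0$ *have identical samples*. At a general point, with $y=x+vt$,
$$u_1(x,t)=f_0\Big(y+a\big[b(\nu t/h)-\tilde b(k\cdot\phi(y,t)/h)\big]e_1\Big).\tag{A.8}$$

*Case 2: $|\nu|\le1/(4D)$.* Let $u_1(x,t)=f_1(x+vt)$, which has the same motion as $u_0$. For $|j|\le D$ the phase $\nu j$ lies in $[-\frac14,\frac14]$. So the two videos have identical samples in these frames.

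In either case, if $k_1$ is odd then $u_1(x_0,0)=f_0(x_0-ae_1)$. This differs from $u_0(x_0,0)$ by at least $c_1a/2$. Take $a=5\varepsilon/c_1$. Both videos then lie in $\mathcal U(\phi_*,v,\varepsilon)$, and every estimator errs by more than $\varepsilon$ on one of them. The hypothesis $\varepsilon\le ch^\beta$ ensures that $K\ge1$.

It remains to bound from below the probability that a suitable $k$ exists. Put $\delta=\max\{\delta_0,1/(4D)\}\asymp1/N_\varepsilon$. If $\delta\ge1/2$, then $k=(1,0)$ works for every $v$.

Otherwise consider the primitive vectors $k\in[1,K]^2$ with $k_1$ odd. There are at least $cK^2$ of them, since a positive fraction of integer pairs are coprime and every coprime pair has an odd entry. No two are parallel, so the variables $k\cdot v\bmod1$ are uniform and pairwise independent. The number $Z$ of these vectors with $|\nu|\le\delta$ therefore satisfies
$$\mathbb EZ\ge cK^2\delta\ge c\Pi_\varepsilon,\qquad\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2.$$
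By the Cauchy–Schwarz inequality, $\Pr[Z>0]\ge\mathbb EZ/(1+\mathbb EZ)$, as required. For known motion, use only Case 2 and take $\delta=1/(4D)$. ∎

### A.6. Proof of Theorem 3

**Upper bound.** A bounded set of $s$-Hölder functions on a $d$-dimensional cube has sup-norm entropy $O(r^{-d/s})$ at scale $r$ [9]. Apply this to scenes and to motions. The videos of Section 3, restricted to $[-1,1]^3$, then have an $\varepsilon_\sigma$-net $\mathcal N$ consisting of such videos, with
$$\log(2|\mathcal N|)\le C(\varepsilon_\sigma^{-2/\beta}+\varepsilon_\sigma^{-3/\gamma}).$$
Let $\hat u$ be the least-squares fit in $\mathcal N$.

Write $\|\cdot\|$ for the Euclidean norm over the observed samples, and let $u'\in\mathcal N$ be nearest to $u$. Minimality of $\hat u$ gives
$$\|\hat u-u\|^2\le\|u'-u\|^2+2\sigma Z\|\hat u-u'\|,$$
where $Z$ is the largest absolute value of at most $|\mathcal N|$ standard Gaussian variables. Since $\mathbb EZ^2\le C\log(2|\mathcal N|)$,
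$$h^3\,\mathbb E\|\hat u-u\|^2\le C\varepsilon_\sigma^2+C\sigma^2h^3\log(2|\mathcal N|)\le C\varepsilon_\sigma^2.\tag{A.9}$$

We now pass from the samples to the points between them. Put $\rho=(c\varepsilon)^{1/\beta}$, $\theta=(c\varepsilon)^{1/\gamma}$ and $n=\rho^2\theta/h^3$. Because $H<\gamma$, we have $\theta\ge2mh$. Because $\varepsilon$ is small, $\varepsilon\log(1/\varepsilon)\le\rho/(2m)$.

Assign to each $(x,t)\in\Omega$ the pattern centered at $(\phi^v(x,t),t)$. This change of variables distorts volume by a bounded factor, and its image lies in a fixed bounded set. By (A.5) and Fubini's theorem, the centers of unfilled patterns in that set have expected volume at most
$$C/n\le C(\varepsilon_\sigma/\varepsilon)^{3/H}.$$
This exceptional set depends only on $\phi_*$ and $v$.

In a filled pattern, each cell contains the $\phi^v$-positions of at least $cn$ samples. They lie within $C\theta$ of $(x,t)$, so they are observed. Let $\Delta(x,t)$ be $n^{-1}$ times the sum of $|\hat u-u|^2$ over the samples in the pattern. Each cell then contains a sample with $|\hat u-u|\le C\sqrt\Delta$.

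Apply Lemma 2, taking for $g$ the scene of $\hat u$, for $\chi$ the motion of $\hat u$ relative to $\phi^v$, and for $p_i$ the Taylor polynomial of $f$ at $z_i$. We obtain
$$|\hat u-u|(x,t)\le C\sqrt{\Delta(x,t)}+\varepsilon/2.$$
The centers whose pattern contains a given sample have volume at most $C\rho^2\theta$. Hence $\int_\Omega\Delta\le Ch^3\|\hat u-u\|^2$. By (A.9), the set where $C\sqrt\Delta>\varepsilon/2$ has expected volume at most $C(\varepsilon_\sigma/\varepsilon)^2$. This proves the upper bound.

**Lower bound.** Let $r$ be the largest of the three terms of $\varepsilon_\sigma$, and let $\varepsilon$ be a small multiple of $r$. All flows below are within $O(r)$ of $\phi_*$, so they are allowed when $h$ is small.

Suppose first that $r=h^H$. Use Section A.5 with $a=c_4h^H$, where $c_4$ is so small that $K^2\delta_0=c_3^3c_4^{-3/H}\ge1$. We have $K\ge1$ because $H>\beta$. Apply Dirichlet's pigeonhole argument to the values $k\cdot v\bmod1$ for $k\in\{0,\dots,\lfloor K\rfloor\}^2$. For *every* $v$, it yields a nonzero $k$ with $|k|_\infty\le K$ and $|\nu|\le K^{-2}\le\delta_0$. Case 1 then gives two videos whose data have the same law.

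For fixed $t$, the argument of $\tilde b$ in (A.8) is $k\cdot x/h$ plus a constant. So $\tilde b$ takes each of the values $0$ and $1$ on at least a tenth of the unit square. It follows that $|u_1-u_0|\ge c_1a/4$ on a tenth of $\Omega$. At each such point, every estimate misses one of the two videos by more than $\varepsilon$.

For the other two terms we use Assouad's method [18]. Write $y=x+vt$.

- If $r=\rho^\beta$ with $\rho^{2\beta+2}=\sigma^2h^3$, place $J\asymp\rho^{-2}$ disjoint smooth bumps of width $\rho$ and height $cr$ in $[-\frac14,\frac14]^2$. Add any subset of them to $f_0$. By Lemma 4 the result is in $\mathcal F$.
- If $r=\theta^\gamma$ with $\theta^{2\gamma+3}=\sigma^2h^3$, place $J\asymp\theta^{-3}$ disjoint smooth bumps of width $\theta$ and height $cr$ in the region $(y,t)\in[-\frac14,\frac14]^3$. Add any subset of them to the first coordinate of $\phi_*$, and keep the scene $f_0$. The resulting flow is in $\Phi$.

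In both families the bumps affect disjoint parts of the video. Switching one bump changes $u$ by $O(r)$, and by at least $c'r$ on a subset of $\Omega$ of volume at least $c/J$. At least half of the bumps affect at most $Ch^{-3}/J$ samples. Switching such a bump changes the law of the data by a Kullback–Leibler divergence of at most
$$\frac{Cr^2}{\sigma^2h^3J}\le C.$$
Switch the bumps on independently with probability $1/2$. Every test for the state of such a bump errs with probability at least $c$. An $\varepsilon$-accurate estimate at a point of the corresponding subset would determine that state. Integrating over these subsets gives $\sup_u\mathcal L_\varepsilon(\hat u,u)\ge c$. ∎

### A.7. Proof of Proposition 4

Take $\phi=\phi_*$ with $\phi_*(y,t)=y$, and put $a=2\varepsilon$.

(1) By Lemma 4, the four scenes $f_0\pm a\cos(2\pi nz_1/h)$ with $n=1,2$ lie in $\mathcal F$. Let $c_{p,j}$ be the coefficients of the estimator, and put $G(s)=\sum_{p,j}c_{p,j}\cos(2\pi js)$. The cosine contributes $\pm aG(nv_1)$ to the estimate and $\pm(-1)^na$ to the target. Success on all four scenes therefore requires $G(v_1)<0$ and $G(2v_1)>0$. Both $v_1$ and $2v_1$ are uniform modulo $1$, so the probabilities of these two events sum to at most $1$. Success has probability at most $1/2$.

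(2) The scene $a\cos(2\pi z_1/h)$ with pan $(v_1,v_2)$ and the scene $a\cos(4\pi z_1/h)$ with pan $(v_1/2,v_2)$ both produce the samples $a\cos(2\pi jv_1)$. Their targets are $-a$ and $a$. So for every $v$, one of these two pans lies in the failure set $S$. This gives $|S|+2|S|\ge1$. ∎
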